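# Convergence Rates for Thin Plate Smoothing Splines on Irregular Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $f$ have square integrable derivatives of order $m$ on $\mathbb R^d$, where $m\ge2$ and $m>d/2$. The values of $f$ are observed with uncorrelated errors at $n$ quasi-uniform points of $\Omega$. We bound the mean square error of the thin plate smoothing spline, and of its derivatives of order less than $m$, when the boundary is only Hölder continuous of order $\alpha$, and also when nothing is assumed about it. The case $\alpha=1$ is the theorem of Utreras. For $d\ge2$ and $0<\alpha<1$ the bound is attained, up to constants, by grid points in a fixed domain. With a suitable smoothing parameter, the mean square error in $L^2(\Omega)$ is $O(n^{-2m/(2m+d)}+n^{-3/d})$ on every bounded open set. The classical rate $n^{-2m/(2m+d)}$ holds for all such sets and all quasi-uniform points if and only if $(2m-3)(d-3)\le9$.

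## 1. Introduction

Fix an integer $m\ge2$ with $m>d/2$. Let $\mathcal H=D^{-m}L^2(\mathbb R^d)$ be the space of distributions whose derivatives of order $m$ belong to $L^2(\mathbb R^d)$. For measurable $Y\subset\mathbb R^d$ put

$$|u|_{k,Y}^2=\int_Y|D^ku|^2=\sum_{i_1,\dots,i_k=1}^d\int_Y|\partial_{i_1}\cdots\partial_{i_k}u|^2,\qquad |u|_k=|u|_{k,\mathbb R^d}.$$

Let $\Omega$ be a nonempty bounded open set and $T=\{t_1,\dots,t_n\}\subset\Omega$. An unknown $f\in\mathcal H$ is to be recovered from

$$z_i=f(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the $\varepsilon_i$ are uncorrelated, with mean zero and variance $v^2$. The thin plate smoothing spline $\sigma_\lambda$ (cf. Duchon [8]) minimizes

$$\lambda|u|_m^2+\frac1n\sum_{i=1}^n(u(t_i)-z_i)^2,\qquad u\in\mathcal H.\tag{1.1}$$

The points are assumed to be quasi-uniform:

$$h:=\sup_{x\in\Omega}\min_i|x-t_i|\le B\min_{i\ne k}|t_i-t_k|.\tag{1.2}$$

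After work of Ragozin [13] and Cox [7], Utreras [15] proved that on a Lipschitz domain

$$E[|f-\sigma_\lambda|_{j,\Omega}^2]\le C\Big(\lambda^{(m-j)/m}|f|_{m,\Omega}^2+\frac{v^2}{n\lambda^{(2j+d)/2m}}\Big)\tag{1.3}$$

when $\lambda\le\lambda_0$ and $n\lambda^{d/2m}\ge1$. The sampling inequalities of Narcowich, Ward and Wendland [11], Wendland and Rieger [16], and Arcangéli, López de Silanes and Torrens [2] carry such estimates to other norms and to fractional orders. They retain the Lipschitz boundary. Krieg and Sonnleitner [10] treat arbitrary points, for exact data on convex domains.

Less is known on irregular sets. Wenzel, Santin and Haasdonk [17] show that interpolation rates persist there if the points are selected by a greedy algorithm. For independent random points, rates in the $L^2$ norm of the sampling distribution need no regularity of its support (cf. [9]). Bertin and Klutchnikoff [3] study the effect of cusps on pointwise density estimation. These results do not cover prescribed points satisfying (1.2), and we know of no earlier sharp counterpart of (1.3) for Hölder domains or arbitrary open sets.

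Our purpose is to remove the hypothesis on the boundary. For $0<\alpha\le1$, we say that $\Omega$ is *of class $\alpha$* if near each boundary point it is, in suitable orthonormal coordinates, the region on one side of the graph of an $\alpha$-Hölder function. *Every bounded open set is of class $0$.* For $0\le j\le m-1$ define

$$J=\max(j,1),\qquad \kappa=2J+1+\alpha(2m-2J-1),\qquad \mu=\kappa-2j.\tag{1.4}$$

Thus $\kappa\le2m$, with equality exactly when $\alpha=1$.

**Theorem 1.1.** *Let $\Omega$ be of class $\alpha\in[0,1]$, let (1.2) hold, and let $0\le j\le m-1$. There are $\lambda_0,C>0$, depending only on $\Omega,\alpha,m,B$, such that for all $f\in\mathcal H$*

$$E[|f-\sigma_\lambda|_{j,\Omega}^2]\le C\Big(\lambda^{\mu/\kappa}|f|_m^2+\frac{v^2}{n\lambda^{(2j+d)/2m}}+\frac{v^2}{n\lambda^{(2j+\alpha(d-1))/\kappa}}\Big)\tag{1.5}$$

*whenever $\lambda\le\lambda_0$ and $n\lambda^{d/\kappa}\ge1$. If $\alpha=0$ and $2j(2m-2j-1)=(2j+1)d$, the last term is to be multiplied by $\log(2/\lambda)$.*

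The last term is dominated by the second if $\alpha=1$ or $j=0$. On a connected Lipschitz domain, each $f\in H^m(\Omega)$ has an extension with $|f|_m\le C|f|_{m,\Omega}$, so the case $\alpha=1$ is (1.3). For general $\Omega$ our results concern functions that extend to $\mathcal H$. The semi-norm $|f|_{m,\Omega}$ cannot serve in general, since it vanishes on a function equal to different constants on two components.

For $j=0$ the theorem gives the bound $C(\lambda|f|_m^2+v^2n^{-1}\lambda^{-d/2m})$ on every bounded open set, as long as $n\lambda^{d/3}\ge1$. To describe the resulting rates for all $j$, set

$$\beta=\min\Big\{\frac\mu d,\ \frac{\mu}{\kappa+\alpha(d-1)},\ \frac{\mu}{\mu+\kappa(2j+d)/2m}\Big\},$$

$$\beta^*=\min\Big\{\frac\mu d,\ \frac{\mu}{\kappa+\alpha(d-1)},\ \frac{2(m-j)}{2m+d}\Big\}.$$

We have $\beta\le\beta^*$, with equality if $j=0$ or $\alpha=1$.

**Theorem 1.2.** *Let $\Omega,T,j$ be as in Theorem 1.1, let $|f|_m\le1$ and $v=1$, and let $n$ be large.*

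(i) *For $\lambda=n^{-\kappa\beta/\mu}$ we have $E[|f-\sigma_\lambda|_{j,\Omega}^2]\le Cn^{-\beta}$.*

(ii) *The mean of squares in (1.1) can be replaced by a nonnegative quadratic form in the residuals, independent of $f$ and of the data, so that a minimizer $\tilde\sigma$ satisfies $E[|f-\tilde\sigma|_{j,\Omega}^2]\le Cn^{-\beta^*}$.*

*When $\alpha=0$, a factor $\log n$ is to be inserted in* (i) *if $2j(2m-2j-1)=(2j+1)d$, and in* (ii) *if $2j(2m-2j-1)=d$.*

**Theorem 1.3.** *Let $d\ge2$ and $0<\alpha<1$. There is a connected $\Omega$ of class $\alpha$ such that the grids $T=\Omega\cap2^{-N}\mathbb Z^d$, for large $N$, satisfy (1.2) with a fixed $B$ and have the following properties for $0\le j\le m-1$, with constants $c,\lambda_0>0$.*

(i) *If $\lambda\le\lambda_0$ and $n\lambda^{d/\kappa}\ge1$, the supremum of the left side of (1.5) over $|f|_m\le R$ is at least $c$ times the right side with $|f|_m=R$.*

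(ii) *If $v=1$, then $\sup_{|f|_m\le1}E[|f-\sigma_\lambda|_{j,\Omega}^2]\ge cn^{-\beta}$ for every $\lambda>0$.*

(iii) *If the errors are independent and standard normal, then $\sup_{|f|_m\le1}E[|f-\hat f|_{j,\Omega}^2]\ge cn^{-\beta^*}$ for every estimator $\hat f$.*

Letting $\alpha\to0$ shows that, for $d\ge2$, the exponents $\beta$ and $\beta^*$ are also best possible in the class of all bounded open sets. We do not claim that the exceptional logarithms are necessary.

Section 2 collects standard facts. Section 3 proves a sampling inequality that holds on any set, by counting zeros along lines. Section 4 adapts it to Hölder boundaries and bounds the error for exact data. Section 5 counts the large eigenvalues created by the boundary. Theorems 1.1 and 1.2 are proved in Section 6, and Theorem 1.3 in Section 7.

## 2. Basic Properties

Constants $c,C$ depend only on $\Omega,\alpha,m,B$, and $\asymp$ denotes equality up to such constants. Cubes and the balls $B(x,r)$ are closed. Cubes may have any orientation, since the semi-norms are rotation invariant. The space of polynomials of degree less than $m$ is $\mathscr P_{m-1}$, and $M$ is its dimension. We use the Sobolev, Poincaré and intermediate derivative inequalities [1] only on balls and cubes.

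By (1.2) and a comparison of volumes, $n\asymp h^{-d}$. The hypotheses of our theorems therefore allow us to assume that $h$ is small. The balls $D_i=B(t_i,h)$ cover $\Omega$ and have bounded overlap. Scaling gives

$$|g|_{0,D_i}\le C\Big(h^{d/2}|g(t_i)|+\sum_{k=1}^mh^k|g|_{k,D_i}\Big),\tag{2.1}$$

$$|g|_{k,D_i}\le C\big(|g|_{k,Y}+h|g|_{k+1,D_i}\big),\tag{2.2}$$

where in (2.2) $k<m$ and $Y\subset D_i$ has at least half the volume of $D_i$. For a finite set $S$ write

$$\|g\|_S^2=\frac1n\sum_{t\in S}g(t)^2,\qquad a_\lambda(g)=\|g\|_T^2+\lambda|g|_m^2.$$

The next lemma is a local form of [15, Theorems 3.3 and 3.4].

**Lemma 2.1.** *There is a constant $K\ge8$ with the following property. Let $w\ge Kh$, and let $Z$ be $\mathbb R^d$ or a cube of side at least $w$. Let $Y\subset Z$ be measurable, with $B(x,2\sqrt d\,w)\subset\Omega$ for all $x\in Y$. Then for every translate $T'$ of $T$,*

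$$\|g\|_{T'\cap Y}^2+\sum_{k=0}^mw^{2k}|g|_{k,Y}^2\le C\big(\|g\|_{T\cap Z}^2+w^{2m}|g|_{m,Z}^2\big).$$

*Proof.* Tile $Z$ by congruent cubes with side in $[w,2w]$. Let $Q$ be one that meets $Y$, so that $Q\subset\Omega$, and let $Q^\circ$ be the concentric cube of half the side. The balls $D_i$ meeting $Q^\circ$ cover it and lie in $Q$. By (2.1),

$$\Sigma:=\sum_{k=0}^mw^{2k}|g|_{k,Q}^2\le C\big(|g|_{0,Q^\circ}^2+w^{2m}|g|_{m,Q}^2\big)\le C\big(\|g\|_{T\cap Q}^2+K^{-2}\Sigma+w^{2m}|g|_{m,Q}^2\big).$$

For large $K$ the term in $\Sigma$ on the right can be absorbed.

Next divide $Q$ into cubes with side in $[h,2h]$. Each contains boundedly many points of $T'$, so Sobolev's inequality gives $\|g\|_{T'\cap Q}^2\le C\sum_kh^{2k}|g|_{k,Q}^2\le C\Sigma$. Now sum over $Q$. ∎

Fix an open ball $U\supset\overline\Omega$. Applying the lemma with a fixed small $w$ and a fixed small ball $Y\subset\Omega$, we find

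$$\|g\|_{H^m(U)}^2\le C\big(|g|_{0,Y}^2+|g|_m^2\big)\le Ca_1(g).\tag{2.3}$$

Thus $a_\lambda$ is the square of a Hilbert norm on $\mathcal H$. By Rellich's theorem on $U$, the form $|\cdot|_{j,\Omega}^2$ is compact on this space for $j<m$.

The spline $S_\lambda y$ with data $y\in\mathbb R^n$ is characterized by

$$a_\lambda(S_\lambda y,g)=\frac1n\sum_iy_ig(t_i),\qquad g\in\mathcal H.\tag{2.4}$$

Writing $S_\lambda f$ for $S_\lambda(f|_T)$, we have the usual decomposition

$$E[|f-\sigma_\lambda|_{j,\Omega}^2]=|f-S_\lambda f|_{j,\Omega}^2+E[|S_\lambda\varepsilon|_{j,\Omega}^2].\tag{2.5}$$

We also use piecewise polynomial approximation, as in Birman and Solomjak [4]. For $0<\rho\le1$, take a grid of cubes of side $\rho$. Let $V_\rho\subset\mathcal H$ consist of the functions orthogonal to $\mathscr P_{m-1}$ in $L^2(Q)$ for each grid cube $Q$ meeting $\Omega$. Its codimension is at most $C\rho^{-d}$. For $g\in V_\rho$ and these cubes,

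$$|g|_{j,\Omega}^2\le C\rho^{2m-2j}|g|_m^2,\qquad \max_Qg^2\le C\rho^{2m-d}|g|_{m,Q}^2.\tag{2.6}$$

**Lemma 2.2.** *Let $f,g\in\mathcal H$ and $\lambda>0$. Then*

(i) *$a_\lambda(f-S_\lambda f)\le\lambda|f|_m^2$ and $a_\lambda(S_\lambda f)\le\|f\|_T^2$;*

(ii) *$E[a_\lambda(S_\lambda\varepsilon,g)^2]=v^2\|g\|_T^2/n\le v^2a_\lambda(g)/n$;*

(iii) *$E[a_\lambda(S_\lambda\varepsilon)]\le Cv^2/(n\lambda^{d/2m})$ if $\lambda\le1$.*

*Proof.* For (i), use (2.4) with $g=f-S_\lambda f$ and with $g=S_\lambda f$, and apply the Cauchy–Schwarz inequality. Part (ii) is immediate from (2.4).

By (ii), the expectation in (iii) is $v^2/n$ times the sum of the eigenvalues of $\|\cdot\|_T^2$ relative to $a_\lambda$. These lie in $[0,1]$, and at most $C\rho^{-d}$ of them exceed $C\rho^{2m}/\lambda$. For $h\le\rho\le1$ this follows from (2.6), since a grid cube contains at most $Cn\rho^d$ data points. For $\rho<h$ it holds because the rank is at most $n$. Taking $\rho=2^{-i}\lambda^{1/2m}$, $i\ge0$, bounds the sum by $C\lambda^{-d/2m}\sum_i2^{i(d-2m)}$. ∎

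## 3. Discrete and Standard Semi-Norms on an Arbitrary Set

In a thin part of $\Omega$ the nearby data points need not determine polynomials, so the proof of Lemma 2.1 is not available. We start instead from a one-dimensional lemma. Its use of Rolle's theorem is borrowed from sublevel set estimates of van der Corput type (cf. [6]).

**Lemma 3.1.** *Let $u\in C_c^\infty(\mathbb R)$, $1\le j<m$ and $w>0$. Let $X$ be the set of $x$ such that $uu'$ has a zero in $[x-w,x+w]$. Then*

$$\int_X|u^{(j)}|^2\le8jw\int_{\mathbb R}|u^{(j)}u^{(j+1)}|,\tag{3.1}$$

*and for $x\notin X$,*

$$\sum_{k=1}^jw^k|u^{(k)}(x)|\le C|u(x)|+Cw^j\int_{x-w}^{x+w}|u^{(j+1)}|.\tag{3.2}$$

*Proof.* Put $F=(u^{(j)})^2$ and $F_w(x)=\min_{[x-w,x+w]}F$. For $s>0$ let $I(s)$ be the number of solutions of $F=s$. Banach's indicatrix formula gives $\int_0^\infty I(s)\,ds=\int|F'|$.

The set $\{F>s\}$ has at most $I(s)$ components. By Rolle's theorem, each contains at most $j$ zeros of $u$ and at most $j-1$ zeros of $u'$. A point $x\in X$ with $F_w(x)>s$ lies within $w$ of one of these zeros. Such points therefore form a set of measure at most $2w(2j-1)I(s)$. Integration in $s$ gives

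$$\int_XF_w\le2w(2j-1)\int|F'|.$$

Since $F(x)\le F_w(x)+\int_{x-w}^{x+w}|F'|$, we obtain $\int_XF\le4jw\int|F'|$, which is (3.1).

If $x\notin X$, then $|u|$ is monotone on $[x-w,x+w]$. Hence $|u|\le|u(x)|$ on one half of this interval. On that half, the Taylor polynomial of degree $j$ at $x$ is bounded by $|u(x)|+w^j\int_{x-w}^{x+w}|u^{(j+1)}|$. Equivalence of norms on polynomials gives (3.2). ∎

For $g\in H^m(\mathbb R^d)$ and $\rho>0$ put $\|g\|_{m,\rho}^2=|g|_m^2+\rho^{-2m}|g|_0^2$. By Plancherel's theorem,

$$|g|_k\le\rho^{m-k}\|g\|_{m,\rho},\qquad0\le k\le m.\tag{3.3}$$

**Theorem 3.2.** *Let $\Omega$ be any bounded open set, let (1.2) hold, and let $h\le w\le\rho$. For $g\in H^m(\mathbb R^d)$,*

$$w^{2j}|g|_{j,\Omega}^2\le C\big(\|g\|_T^2+w^{2j+1}\rho^{2m-2j-1}\|g\|_{m,\rho}^2\big),\qquad1\le j\le m-1,\tag{3.4}$$

$$|g|_{0,\Omega}^2\le C\big(\|g\|_T^2+h^3\rho^{2m-3}\|g\|_{m,\rho}^2\big).\tag{3.5}$$

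*Proof.* We prove (3.4) with the larger quantity $\sum_i|g|_{j,D_i}^2$ in place of $|g|_{j,\Omega}^2$. By density we may take $g\in C_c^\infty(\mathbb R^d)$. After multiplying $w$ and $\rho$ by a constant, we may also assume that $w/h$ exceeds any prescribed constant.

(a) Let $p$ be the dimension of the space of homogeneous polynomials of degree $j$. Choose $2p-1$ unit vectors such that no nonzero polynomial in this space vanishes at $p$ of them. A generic choice has this property. Multiplication by $x_1^{j-k}$ shows that the property also holds in each degree $k\le j$. Consequently

$$|D^kg(x)|\le C\sum_e|\partial_e^kg(x)|,\qquad1\le k\le j,$$

where $e$ runs over any $p$ of the chosen vectors.

For each chosen $e$, let $X_e$ be the closed set of $x$ such that $g\,\partial_eg$ vanishes somewhere on $x+[-w,w]e$. Let $X$ consist of the points belonging to at least $p$ of the sets $X_e$. Applying (3.1) on lines parallel to each $e$, we get

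$$|g|_{j,X}^2\le C\sum_e\int_{X_e}|\partial_e^jg|^2\le Cw|g|_j|g|_{j+1}.\tag{3.6}$$

A point outside $X$ lies outside at least $p$ of the sets $X_e$. By (3.2),

$$\sum_{k=1}^jw^k|D^kg(x)|\le C|g(x)|+Cw^jF(x),\qquad x\notin X,\tag{3.7}$$

where $F(x)=\sum_e\int_{-w}^w|\partial_e^{j+1}g(x+se)|\,ds$. Note that $|F|_0\le Cw|g|_{j+1}$.

(b) Put $r_i=\sum_{k=j+1}^mh^{k-j}|g|_{k,D_i}$. We claim that

$$|g|_{j,D_i}\le C\big(w^{-j}h^{d/2}|g(t_i)|+|g|_{j,X\cap D_i}+|F|_{0,D_i}+r_i\big).\tag{3.8}$$

If $X$ fills at least half of $D_i$, this follows from (2.2).

Otherwise let $Y=D_i\setminus X$. By (2.1) and repeated use of (2.2),

$$|g|_{0,D_i}\le C\Big(h^{d/2}|g(t_i)|+\sum_{k=1}^jh^k|g|_{k,Y}+h^jr_i\Big).$$

Taking $L^2(Y)$ norms in (3.7) therefore gives

$$\sum_{k=1}^jw^k|g|_{k,Y}\le C\Big(h^{d/2}|g(t_i)|+\sum_{k=1}^jh^k|g|_{k,Y}+h^jr_i+w^j|F|_{0,D_i}\Big).$$

Since $w/h$ is large, the sum on the right can be absorbed. This bounds $|g|_{j,Y}$, and (2.2) yields (3.8).

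(c) Square (3.8) and sum over $i$. Bounded overlap and (3.6) give

$$\sum_i|g|_{j,D_i}^2\le C\Big(w^{-2j}\|g\|_T^2+w|g|_j|g|_{j+1}+\sum_{k=j+1}^mw^{2(k-j)}|g|_k^2\Big).$$

By (3.3) and $w\le\rho$, the last two terms are at most $Cw\rho^{2m-2j-1}\|g\|_{m,\rho}^2$. This proves (3.4).

Finally, (2.1) implies

$$|g|_{0,\Omega}^2\le C\Big(\|g\|_T^2+h^2\sum_i|g|_{1,D_i}^2+\sum_{k=2}^mh^{2k}|g|_k^2\Big).$$

The case $j=1$, $w=h$ of what we have proved, together with (3.3), gives (3.5). ∎

## 4. Error Bounds for Exact Data

A Hölder boundary will allow us to take $\rho\asymp w^\alpha$ in Theorem 3.2. For this we use translations into the domain, a familiar device for Sobolev spaces on such domains (cf. [5]).

Let $\alpha>0$. By the Hölder condition and compactness, there are $r_0,c_0\in(0,1]$, finitely many open sets $U_\nu$ of diameter at most $r_0/2$ covering $\overline\Omega$, and unit vectors $e_\nu$, such that

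$$B(x+te_\nu,c_0t^{1/\alpha})\subset\Omega\quad\text{if }x\in\Omega,\ \operatorname{dist}(x,U_\nu)\le r_0,\ 0<t\le r_0.\tag{4.1}$$

Given $w$, put $L=(2\sqrt d\,w/c_0)^\alpha$. The radius in (4.1) is then at least $2\sqrt d\,w$ when $t\ge L$. Fix $w_0\le1$ so small that $(m+2\sqrt d)L\le r_0/2$ for $w\le w_0$.

If $\alpha=0$, take the single set $U_1=U$ of (2.3), and put $L=w_0=1$. In both cases $L\asymp w^\alpha$ and $w\le w^\alpha\le L\le1$ for $w\le w_0$.

**Lemma 4.1.** *Let $Kh\le w\le w_0$. There are linear maps $g\mapsto G_\nu$ from $\mathcal H$ to $H^m(\mathbb R^d)$, with $G_\nu$ supported in $U_\nu$, such that for $w^{2m}\le\Lambda\le1$ and $0\le j<m$,*

$$\|G_\nu\|_T^2+\Lambda\|G_\nu\|_{m,L}^2\le Ca_\Lambda(g),\tag{4.2}$$

$$w^{2j}|g|_{j,\Omega}^2\le C\sum_\nu w^{2j}|G_\nu|_{j,\Omega}^2+Ca_\Lambda(g).\tag{4.3}$$

*Proof.* Fix $\chi_\nu\in C_c^\infty(U_\nu)$ such that the interiors of the sets $\{\chi_\nu=1\}$ cover $\overline\Omega$. If $\alpha=0$, take $G_1=\chi_1g$ and use (2.3).

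If $\alpha>0$, take

$$G_\nu=\chi_\nu g_\nu,\qquad g_\nu=\sum_{l=0}^m(-1)^l\binom ml g(\cdot+lLe_\nu).$$

A difference of order $m-k$ with step $Le_\nu$ is, up to sign, $L^{m-k}$ times an average of translates of $\partial_{e_\nu}^{m-k}$. Hence $|g_\nu|_k\le CL^{m-k}|g|_m$ for $0\le k\le m$, and so $\|G_\nu\|_{m,L}\le C|g|_m$.

For $1\le l\le m$, (4.1) allows us to apply Lemma 2.1 with $Z=\mathbb R^d$, $Y=(\Omega\cap U_\nu)+lLe_\nu$ and $T'=T+lLe_\nu$. It gives

$$\|g(\cdot+lLe_\nu)\|_{T\cap U_\nu}^2+w^{2j}|g(\cdot+lLe_\nu)|_{j,\Omega\cap U_\nu}^2\le Ca_\Lambda(g).$$

The bound on the first term completes (4.2). The bound on the second gives (4.3), because $g-G_\nu$ is a fixed combination of these translates wherever $\chi_\nu=1$. ∎

**Theorem 4.2.** *Let $\Omega$ be of class $\alpha$, let (1.2) hold, and let $0\le j<m$. For $Kh\le w\le w_0$ and $g\in\mathcal H$,*

$$|g|_{j,\Omega}^2\le C\big(w^{-2j}\|g\|_T^2+w^\mu|g|_m^2\big).\tag{4.4}$$

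*Consequently, if $\lambda\le\lambda_0$ and $n\lambda^{d/\kappa}\ge1$, then*

$$|g|_{j,\Omega}^2\le C\lambda^{-2j/\kappa}a_\lambda(g),\tag{4.5}$$

$$|f-S_\lambda f|_{j,\Omega}^2\le C\lambda^{\mu/\kappa}|f|_m^2.\tag{4.6}$$

*Proof.* Apply Theorem 3.2 to each $G_\nu$ with $\rho=L$. Since $h\le w$ and $w^{2J+1}L^{2m-2J-1}\asymp w^\kappa$,

$$w^{2j}|G_\nu|_{j,\Omega}^2\le C\big(\|G_\nu\|_T^2+w^\kappa\|G_\nu\|_{m,L}^2\big).$$

Lemma 4.1 with $\Lambda=w^\kappa$ gives (4.4).

If $n\lambda^{d/\kappa}\ge1$, then $K_1\lambda^{1/\kappa}\ge Kh$ for a suitable constant $K_1$. Taking $w=K_1\lambda^{1/\kappa}$ gives (4.5), and Lemma 2.2(i) then gives (4.6). ∎

*Remark.* Let $s$ be the thin plate interpolant of $f$. Then $f-s$ vanishes on $T$ and $|f-s|_m\le|f|_m$. Under (1.2), inequality (4.4) therefore gives $|f-s|_{0,\Omega}\le Ch^{3/2}|f|_m$ for small $h$, on every bounded open set.

## 5. Eigenvalues Associated with the Boundary

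Throughout this section $1\le j\le m-1$. Inequality (4.5) bounds the largest eigenvalue of $|\cdot|_{j,\Omega}^2$ relative to $a_\lambda$. To estimate the effect of noise, we must also know how many eigenvalues are large. Define

$$\mathcal N(w,\rho)=\begin{cases}w^\alpha\rho^{-d}\log(2w^\alpha/\rho),&\alpha>0,\\ \rho^{-d},&\alpha=0.\end{cases}$$

**Theorem 5.1.** *Let $\Omega$ be of class $\alpha$, let (1.2) hold, and let $Kh\le w\le w_0$ and $w\le\rho\le w^\alpha$. There is a subspace of $\mathcal H$, of codimension at most $C\mathcal N(w,\rho)$, on which*

$$|g|_{j,\Omega}^2\le C\big(w^{-2j}\|g\|_T^2+w\rho^{2m-2j-1}|g|_m^2\big).$$

*Proof.* Put $\Lambda=w^{2j+1}\rho^{2m-2j-1}$, so that $w^{2m}\le\Lambda\le1$. Fix $\nu$. By Lemma 4.1, it suffices to find $C\mathcal N(w,\rho)$ linear conditions on $G=G_\nu$ which imply

$$w^{2j}|G|_{j,\Omega}^2\le C\big(\|G\|_T^2+\Lambda\|G\|_{m,L}^2\big).\tag{5.1}$$

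(a) *Localization.* Take a grid of side $\rho$ with one axis parallel to $e_\nu$, and consider only its cubes $Q$ that meet $U_\nu$. Let $Q^*$ be the concentric cube of side $3\rho$. Let $\Pi$ be the orthogonal projection of $L^2(Q^*)$ onto $\mathscr P_{m-1}$. For $u\in H^m(Q^*)$ and $P\in\mathscr P_{m-1}$ put

$$A_Q(u)=\|u\|_{T\cap Q^*}^2+\Lambda|u|_{m,Q^*}^2+\Lambda L^{-2m}|u|_{0,Q^*}^2,$$

$$b_Q(u)=w^{2j}|u|_{j,\Omega\cap Q}^2,\qquad \zeta(P)=\Lambda\rho^{-2m}|P|_{0,Q^*}^2.$$

Let $\psi$ be a cutoff at scale $\rho$, equal to $1$ on $Q$ and supported in the interior of $Q^*$. The intermediate derivative and Poincaré inequalities give

$$\|\psi u\|_{m,\rho}^2\le C\big(|u|_{m,Q^*}^2+\rho^{-2m}|\Pi u|_{0,Q^*}^2\big).$$

Thus (3.4), applied to $\psi u$, yields

$$b_Q(u)\le C\big(A_Q(u)+\zeta(\Pi u)\big).\tag{5.2}$$

Let $\Gamma$ be a large constant, to be chosen below. Call $Q$ *bad* if $b_Q(u)>\Gamma A_Q(u)$ for some $u$. For each bad cube impose the $M$ conditions $\Pi G=0$. Then $b_Q(G)\le\max(C,\Gamma)A_Q(G)$ for every $Q$, and summation gives (5.1).

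It remains to count the bad cubes. There are at most $C\rho^{-d}$ cubes in all, which settles the case $\alpha=0$. From now on $\alpha>0$.

(b) *Comparison within a column.* Let $Q$ and $Q'=Q+te_\nu$ be two of our cubes, with $t\ge L$. Identify functions on $Q^*$ and $Q'^*$ by translation. By the choice of $w_0$, we have $t\le r_0$, and $Q^*$ lies within distance $r_0$ of $U_\nu$. Hence (4.1) allows us to apply Lemma 2.1 with

$$Z=Q'^*,\qquad Y=(\Omega\cap Q^*)+te_\nu,\qquad T'=T+te_\nu.$$

Since $w^{2m}\le\Lambda$, the result is

$$A_Q(u)+b_Q(u)\le CA_{Q'}(u).\tag{5.3}$$

Define a quadratic form on $\mathscr P_{m-1}$ by

$$q_Q(P)=\inf_u\big\{A_Q(u)+\zeta(P-\Pi u)\big\}.$$

We have $\rho\le L$ and $A_Q(u)\ge(\rho/L)^{2m}\zeta(\Pi u)$. Together with (5.3), this gives

$$\tfrac12(\rho/L)^{2m}\zeta\le q_Q\le\zeta,\qquad q_Q\le C'q_{Q'}.\tag{5.4}$$

(c) *A bad cube doubles the determinant.* Suppose that $Q$ is bad, choose $u$ with $b_Q(u)>\Gamma A_Q(u)$, and let $P=\Pi u$. For any $u'$, (5.2) and (5.3) give

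$$\Gamma A_Q(u)<2b_Q(u-u')+2b_Q(u')\le C''\big(A_Q(u)+A_{Q'}(u')+\zeta(P-\Pi u')\big).$$

The constants $C',C''$ do not depend on $\Gamma$. Take $\Gamma>C''$ and minimize over $u'$:

$$q_{Q'}(P)\ge(\Gamma/C''-1)A_Q(u)\ge(\Gamma/C''-1)q_Q(P).$$

Here $P\ne0$, since $A_Q(u)>0$. So one eigenvalue of $q_{Q'}$ relative to $q_Q$ is at least $\Gamma/C''-1$, and by (5.4) the others are at least $1/C'$. We can therefore fix $\Gamma$ so that

$$\det q_{Q'}\ge2\det q_Q,$$

where determinants are taken in a $\zeta$-orthonormal basis.

By (5.4), all these determinants lie between $2^{-M}(\rho/L)^{2mM}$ and $1$. A sequence of bad cubes in one column, with successive displacements at least $L$, thus has at most $C\log(2L/\rho)$ terms. It follows that a column contains at most $C(L/\rho)\log(2L/\rho)$ bad cubes. There are at most $C\rho^{1-d}$ columns, and $L\asymp w^\alpha$. ∎

We shall use this theorem along two curves in the $(w,\rho)$ plane. The following computation serves for both.

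**Lemma 5.2.** *Fix $\gamma,C_1>0$. For $0<\tau\le1$ put*

$$\delta=\tau^{(\alpha+\gamma)/(1+\gamma)},\qquad\rho(w)=\tau^\alpha(\tau/w)^\gamma.$$

*Then $w\le\rho(w)\le w^\alpha$ for $\tau\le w\le\delta$. Suppose that numbers $s_k\le C_1\tau^{-2j}$ are given and that, for each such $w$, at most $C\mathcal N(w,\rho(w))$ of them exceed $C_1w^{-2j}$. Then*

$$\sum_{s_k>C_1\delta^{-2j}}s_k\le C\big(\tau^{-2j-\alpha(d-1)}+\delta^{-2j-d}\big),$$

*with an additional factor $\log(2/\tau)$ if $\alpha=0$ and $\gamma d=2j$. The constant may depend on $\gamma$ and $C_1$.*

*Proof.* The first assertion holds because $\rho$ decreases from $\rho(\tau)=\tau^\alpha$ to $\rho(\delta)=\delta$.

Let $w_i=\min(2^i\tau,\delta)$, and let $I$ be the first index with $w_I=\delta$. Then $I\le C\log(2/\delta)$. Group the $s_k$ according to the intervals $(C_1w_i^{-2j},C_1w_{i-1}^{-2j}]$. The sum is at most $C\sum_{i=1}^Iiu_i$ if $\alpha>0$, and at most $C\sum_{i=1}^Iu_i$ if $\alpha=0$, where

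$$u_i=w_i^{\alpha-2j}\rho(w_i)^{-d}=u_0(w_i/\tau)^\theta,\qquad\theta=\alpha-2j+\gamma d.$$

The extreme terms are $u_0=\tau^{-2j-\alpha(d-1)}$ and $u_I=\delta^{\alpha-2j-d}$.

If $\theta<0$, the sum is at most $Cu_0$. If $\theta\ge0$ and $\alpha>0$, it is at most $CI^2u_I\le C\delta^{-2j-d}$. If $\alpha=0$, it is at most $Cu_I$ for $\theta>0$, and at most $CIu_0$ for $\theta=0$. ∎

## 6. Error Bounds for Noisy Data

*Proof of Theorem 1.1.* In view of (2.5) and (4.6), only $\xi=S_\lambda\varepsilon$ remains to be estimated. For $j=0$, (4.5) and Lemma 2.2(iii) give

$$E[|\xi|_{0,\Omega}^2]\le CE[a_\lambda(\xi)]\le\frac{Cv^2}{n\lambda^{d/2m}}.$$

Let $j\ge1$. Let $s_k$ be the positive eigenvalues of $|\cdot|_{j,\Omega}^2$ relative to $a_\lambda$, with $a_\lambda$-orthonormal eigenfunctions $\phi_k$. In Lemma 5.2 take

$$\tau=K_1\lambda^{1/\kappa}\ge Kh,\qquad\gamma=\frac{2j+1}{2m-2j-1}.$$

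Then

$$w^{2j+1}\rho(w)^{2m-2j-1}=\tau^\kappa=\delta^{2m}\asymp\lambda,$$

and $\delta\le w_0$ if $\lambda_0$ is small. By (4.5), Theorem 5.1 and the min–max principle, the $s_k$ satisfy the hypotheses of Lemma 5.2.

Use Lemma 2.2(ii) for the eigenvalues above $C_1\delta^{-2j}$, and Bessel's inequality with Lemma 2.2(iii) for the rest. We obtain

$$\begin{aligned}E[|\xi|_{j,\Omega}^2]&=\sum_ks_kE[a_\lambda(\xi,\phi_k)^2]\\&\le\frac{v^2}n\sum_{s_k>C_1\delta^{-2j}}s_k+C_1\delta^{-2j}E[a_\lambda(\xi)]\\&\le\frac{Cv^2}n\big(\tau^{-2j-\alpha(d-1)}+\delta^{-2j-d}\big).\end{aligned}$$

These are the last two terms of (1.5). In the exceptional case $\alpha=0$, $\gamma d=2j$, they are equal and acquire the stated logarithm. ∎

*Proof of Theorem 1.2.* Since $\beta\le\mu/d$, the choice $\lambda=n^{-\kappa\beta/\mu}$ satisfies $n\lambda^{d/\kappa}\ge1$. The first term of (1.5) is then at most $n^{-\beta}$. The other two entries in the definition of $\beta$ give the same bound for the remaining terms. This proves (i), and also (ii) for $j=0$.

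Let $j\ge1$. In Lemma 5.2 now take $\tau=K_1n^{-\beta^*/\mu}\ge Kh$ and $\gamma=1/(2m-2j-1)$. Then $\delta\le w_0$ for large $n$, and

$$w\rho(w)^{2m-2j-1}=\tau^\mu=\delta^{2m-2j}.$$

Let $C_1$ exceed the constants in (2.6), (4.4) and Theorem 5.1, and put

$$F(g)=|g|_{j,\Omega}^2-2C_1\tau^\mu|g|_m^2.$$

By (4.4), $-F$ is coercive on the subspace of functions vanishing on $T$. Hence for each $y\in\mathbb R^n$, $F$ has a unique maximizer $g_y$ subject to $g|_T=y$, and $g_y$ is linear in $y$. Thus $q(y)=F(g_y)$ is a quadratic form. Let $s_k$ be its eigenvalues relative to $n^{-1}\sum y_i^2$.

Applied to $g_y$, (4.4) and Theorem 5.1 show that the $s_k$ satisfy the hypotheses of Lemma 5.2. Moreover $q(y)\le0$ whenever $g_y\in V_\delta$, by (2.6). So at most $C\delta^{-d}$ of the $s_k$ are positive. The positive part $q_+$ of $q$ therefore satisfies

$$E[q_+(\varepsilon)]=\frac1n\sum_{s_k>0}s_k\le\frac Cn\big(\tau^{-2j-\alpha(d-1)}+\delta^{-2j-d}\big)\le Cn^{-\beta^*},$$

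with a factor $\log n$ if $\alpha=0$ and $\gamma d=2j$. By construction,

$$|g|_{j,\Omega}^2\le2C_1\tau^\mu|g|_m^2+q_+(g|_T),\qquad g\in\mathcal H.\tag{6.1}$$

Consider $\Psi(u)=2C_1\tau^\mu|u|_m^2+q_+(u|_T-z)$. Replacing $u$ by its thin plate interpolant does not increase $\Psi$. The minimization is thus a finite-dimensional least squares problem, and it has a solution $\tilde\sigma$ linear in $z$. By (6.1),

$$|f-\tilde\sigma|_{j,\Omega}^2\le2\Psi(f)+2\Psi(\tilde\sigma)\le4\Psi(f)\le8C_1\tau^\mu+4q_+(\varepsilon).$$

Taking expectations proves (ii). ∎

## 7. Lower Bounds

Our example is a comb with teeth of all dyadic heights. Rough boundaries with structure at many scales have been used for a related purpose in the spectral theory of the Neumann Laplacian (cf. [12]).

*Proof of Theorem 1.3.* (a) *The domain.* Let $\mathcal D_k$ be the set of odd multiples of $2^{-k}$ in $[1/4,3/4]$. It has $2^{k-2}$ elements for $k\ge3$. With $k_0$ large, put

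$$\varphi(s)=\sup_{k\ge k_0}\ \max_{y\in\mathcal D_k}\big(2^{-k}-|s-y|^\alpha\big)_+,$$

$$\Omega=\{x:\ 0<x_i<1\text{ for }i<d,\ \ -1<x_d<\varphi(x_1)\}.$$

The tooth at $y\in\mathcal D_k$ has height $2^{-k}$ and half-width $2^{-k/\alpha}$.

The function $\varphi$ is $\alpha$-Hölder, being a supremum of functions with Hölder constant $1$. It vanishes near $0$ and $1$. Where its graph meets faces $x_i\in\{0,1\}$, $1<i<d$, use as graph direction the sum of the downward unit vector and the inner normals of those faces. In that direction the boundary is the graph of a maximum of Hölder functions. Thus $\Omega$ is of class $\alpha$, and it is clearly connected.

Let $\eta=2^{-N}$. A point of $\Omega$ with $x_d\ge\eta$ lies in a tooth whose central hyperplane $x_1=y$ is a grid hyperplane. Round $x_1$ towards $y$, round $x_d$ down, and round the other coordinates to neighbouring grid values in $(0,1)$. The result is a point of $T$. Every other point of $\Omega$ is within $2\sqrt d\,\eta$ of a point of $T$ with $x_d<0$. Hence (1.2) holds, and $h\asymp\eta\asymp n^{-1/d}$.

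(b) *Test functions in the teeth.* Let $k_0\le k\le N$, $\ell=2^{-k}$ and $w=\ell^{1/\alpha}$. We may assume that $w\le\ell/32$. Call $y\in\mathcal D_k$ *free* if $[y-\ell/2,y+\ell/2]$ misses the bases of all taller teeth.

The centre of a taller tooth is at distance at least $\ell$ from $\mathcal D_k$. If its half-width is $w'$, it can obstruct a point only when $w'\ge\ell/2$, and then it obstructs at most $4w'/\ell$ points. The number of points that are not free is therefore at most

$$2^k\sum_{k'\ge k_0}2^{k'(1-1/\alpha)}\le2^{k-3},$$

provided that $k_0$ is large. So at least half the points of $\mathcal D_k$ are free.

Let $D$ be a ball of radius $\ell/8$ with centre $x_D=(y,x'',3\ell/4)$, where $y$ is free and $x''\in[1/4,3/4]^{d-2}$. There are at least $c\ell^{1-d}$ disjoint balls of this kind. Each meets only one tooth, so

$$D\cap\{|x_1-y|<8^{-1/\alpha}w\}\subset D\cap\Omega\subset\{|x_1-y|<w\}.\tag{7.1}$$

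Fix a smooth $\phi$ supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$. Put

$$g(x)=(x_1-y)^J\phi\big(8(x-x_D)/\ell\big).$$

By scaling, $|g|_m^2\asymp\ell^{2J+d-2m}$. By (7.1), $|g|_{j,\Omega}^2\ge cw^{2J-2j+1}\ell^{d-1}$. If $w\le\eta$, all data points in $D$ have $x_1=y$, so $g$ vanishes on $T$. If $w>\eta$, counting grid points gives $\|g\|_T^2\le Cw^{2J+1}\ell^{d-1}$.

After normalization we have at least $cw^{-\alpha(d-1)}$ functions, supported in disjoint balls, with

$$|g|_m=1,\qquad|g|_{j,\Omega}^2\ge cw^\mu,\qquad\|g\|_T^2\le Cw^\kappa,\qquad g|_T=0\ \text{ if }w\le\eta.\tag{7.2}$$

The available values of $w$ form a geometric sequence running from a fixed constant down to $\eta^{1/\alpha}=o(\eta)$. When we prescribe $w$ below, we mean an available value within a fixed factor of it.

(c) *Test functions in the interior.* Fix a cube $Y\subset\Omega$. For small $r\ge\eta$, translates and dilates of $\phi$ provide at least $cr^{-d}$ functions, supported in disjoint balls $D\subset Y$ of radius $r$, with

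$$|g|_m=1,\qquad|g|_{j,\Omega}^2\ge cr^{2m-2j},\qquad\|g\|_T^2\le Cr^{2m}.\tag{7.3}$$

(d) *Exact data.* Put $\lambda_1=n^{-\kappa/d}$ and let $\lambda_1\le\Lambda\le\lambda_0$. Then $\Lambda^{1/\kappa}\ge c\eta$. Also $\Lambda^{1/2m}/\eta\to\infty$ as $N\to\infty$, uniformly in $\Lambda$, because $\kappa<2m$. The choices of $w$ and $r$ below are therefore possible if $\lambda_0$ is small and $N$ is large. We claim that

$$\sup_{|f|_m\le1}|f-S_\lambda f|_{j,\Omega}^2\ge c\Lambda^{\mu/\kappa}\qquad\text{for }\lambda\ge\Lambda.\tag{7.4}$$

For such $\lambda$, Lemma 2.2(i) gives $a_\Lambda(S_\lambda g)\le\|g\|_T^2$.

If $j\ge1$, take $g$ from (7.2). By (4.5),

$$|S_\lambda g|_{j,\Omega}^2\le C\big(w\Lambda^{-1/\kappa}\big)^{2j}w^\mu.$$

This is at most $|g|_{j,\Omega}^2/4$ when $w$ is a small fixed multiple of $\Lambda^{1/\kappa}$, and (7.4) follows.

If $j=0$, take $g$ from (7.3). Its distance from $\mathscr P_{m-1}$ in $L^2(D)$ is $cr^m$. The distance of $S_\lambda g$ is at most $Cr^m|S_\lambda g|_m\le Cr^{2m}\Lambda^{-1/2}$. Taking for $r$ a small fixed multiple of $\Lambda^{1/2m}$ proves (7.4).

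When $\Lambda=\lambda_1$, the bound (7.4) holds for every $\lambda>0$. Indeed, in (7.2) we may take $w\le\eta$ with $w\asymp\eta$, and then $S_\lambda g=0$.

(e) *Noise.* We claim that

$$E[|S_\lambda\varepsilon|_{j,\Omega}^2]\ge\frac{cv^2}n\big(\Lambda^{-(2j+d)/2m}+\Lambda^{-(2j+\alpha(d-1))/\kappa}\big)\qquad\text{for }\lambda\le\Lambda.\tag{7.5}$$

For $|g|_m=1$ and such $\lambda$, Lemma 2.2(i) gives $a_\Lambda(g-S_\lambda g)\le\Lambda$. By (4.5), and by Lemma 2.1 with $\Lambda^{1/2m}$ in place of $w$,

$$|g-S_\lambda g|_{j,\Omega}^2\le C\Lambda^{\mu/\kappa},\qquad|g-S_\lambda g|_{j,Y}^2\le C\Lambda^{(m-j)/m}.$$

Take $w$ in (7.2) to be a large fixed multiple of $\Lambda^{1/\kappa}$, and $r$ in (7.3) a large fixed multiple of $\Lambda^{1/2m}$. Each test function then satisfies $|S_\lambda g|_{j,\Omega\cap D}\ge|g|_{j,\Omega}/2$.

The Hilbert–Schmidt norm of a linear map is at least its operator norm. Therefore

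$$E[|S_\lambda\varepsilon|_{j,\Omega\cap D}^2]\ge v^2\,\frac{|S_\lambda g|_{j,\Omega\cap D}^2}{n\|g\|_T^2}.$$

The right side is at least $cv^2n^{-1}w^{-2j}$ for the first family, and at least $cv^2n^{-1}r^{-2j}$ for the second. Summing over the balls of either family proves (7.5).

(f) *Parts* (i) *and* (ii). Part (i) follows from (2.5), (7.4) and (7.5) with $\Lambda=\lambda$.

For (ii), let $\lambda^*=n^{-\kappa\beta/\mu}\ge\lambda_1$. If $\lambda\ge\lambda^*$, use (7.4) with $\Lambda=\lambda^*$. If $\beta=\mu/d$, then $\lambda^*=\lambda_1$ and that bound holds for all $\lambda$. In the remaining case, $\lambda<\lambda^*$ and $\beta$ equals one of the last two entries in its definition. The corresponding term of (7.5), with $\Lambda=\lambda^*$, is then $cn^{-\beta}$.

(g) *Part* (iii). We use Assouad's argument (cf. [14]). Let $g_1,\dots,g_p$ be one of the two families, and suppose that $n\|g_l\|_T^2\le Cp$ for all $l$. The functions

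$$f_\omega=p^{-1/2}\sum_l\omega_lg_l,\qquad\omega\in\{-1,1\}^p,$$

satisfy $|f_\omega|_m=1$. Changing $\omega_l$ moves the mean of the data by a bounded Euclidean distance. The minimum of the two normal densities therefore has integral at least $c$. On the part of $\Omega$ in the $l$th ball, the squared errors of any estimate for these two functions add up to at least $2|g_l|_{j,\Omega}^2/p$. Averaging over $\omega$ and summing over $l$ gives

$$\max_\omega E[|f_\omega-\hat f|_{j,\Omega}^2]\ge c\min_l|g_l|_{j,\Omega}^2.$$

Apply this to (7.3) with $r=n^{-1/(2m+d)}$. Apply it also to (7.2) with $w\asymp n^{-1/\max\{d,\,\kappa+\alpha(d-1)\}}$, choosing $w\le\eta$ when the maximum is $d$. The larger of the two bounds is at least $cn^{-\beta^*}$. ∎

We conclude by identifying the cases in which the boundary has no effect on the optimal $L^2$ rate.

**Corollary 7.1.** *Let $m\ge2$, $m>d/2$, $0\le\alpha\le1$ and $v=1$. The estimate*

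$$\inf_{\lambda>0}\ \sup_{|f|_m\le1}E[|f-\sigma_\lambda|_{0,\Omega}^2]=O\big(n^{-2m/(2m+d)}\big)$$

*holds for every $\Omega$ of class $\alpha$, and every sequence of point sets satisfying (1.2) with fixed $B$, if and only if*

$$3+\alpha(2m-3)\ge\frac{2md}{2m+d}.\tag{7.6}$$

*In particular, it holds on every bounded open set exactly when $(2m-3)(d-3)\le9$, that is, when $d\le3$, or $d=4$ and $m\le6$, or $d=5$ and $m=3$.*

*Proof.* For $j=0$ we have $\kappa=3+\alpha(2m-3)\ge2m\alpha$, so $\beta=\min\{\kappa/d,\,2m/(2m+d)\}$. Sufficiency is therefore Theorem 1.2(i).

If (7.6) fails, then $d>3$ and $\alpha<1$, and it still fails for some $\alpha'\in(\alpha,1)$. The domain of Theorem 1.3 for $\alpha'$ is also of class $\alpha$, and part (ii) of that theorem gives a strictly slower rate. ∎
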